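# When Can an Omitted Latent Factor Hide in a Quantile Autoregression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Phella (2020) tests a quantile autoregression jointly for correct dynamics and no omitted latent factor, using factors extracted from a large panel. We ask when the series alone reveals the omission. Suppose that conditional supports are bounded intervals, and that a strictly exogenous stationary factor, of any dimension and with any dynamics, shifts all quantiles equally. We prove that the series can be a linear quantile autoregression in its own past, at all quantile levels and of any finite order, only if the factor's contribution is i.i.d. If some slope is strictly monotone in the quantile level, the contribution must be constant. Under further shape and nondegeneracy conditions we allow either feedback or quantile-varying coefficients on bounded Markov factors. With unbounded shocks, an example shows that all observed persistence can be spurious. Finally, consider smooth models that are not of location–scale form, with small, bounded, exogenous ergodic factors. A test using only the series then detects coefficients of larger order than $T^{-1/4}$, and this rate cannot be improved in general.

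## 1 Introduction

The quantile autoregression (QAR) of Koenker and Xiao (2006) lets persistence differ between good and bad outcomes. Its slopes measure the propagation of shocks only if no persistent variable has been left out. Phella (2020) therefore adds estimated factors to the instruments of the specification test of Escanciano and Velasco (2010). The added instruments are aimed at the factors that drive the chosen panel. One would also like to exclude factors that no available panel measures.

This runs into the old problem of separating state dependence from serially correlated unobservables (Griliches, 1967; Heckman, 1981). In Gaussian models the series alone cannot do it. Every Gaussian autoregression is the sum of white noise and an independent persistent factor, as one sees by subtracting a small constant from its spectral density.

Existing positive results restrict either the latent variable or the dynamics. The closest is Hausman, Liu, Luo and Palmer (2021), who use a strictly monotone slope to identify a linear quantile model with an additive error *independent of the regressors*. Su (2026) adds an endogenous regressor through a triangular system. A persistent factor, however, is correlated with the lagged dependent variable, and no outside instrument is available. Hu and Shum (2012) assume a Markov latent state and injectivity conditions. Gassiat, Le Corff and Lehéricy (2020) separate a latent process from independent noise, without lagged dependent variables. Khan and Tamer (2026) study time-invariant effects in quantile panels. Jin (2023) uses nonlinear conditional quantiles to detect a different hidden feature, noncausality.

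We make two contributions. The first characterises the location factors that can hide. With bounded conditional supports and strict exogeneity, no serially dependent contribution can hide behind any finite number of lags. An i.i.d. contribution can hide only if the slopes are constant or repeat themselves (Theorem 1). No Markov, mixing or linearity condition is placed on the factor, and its independence from the regressors is a conclusion. Theorem 2 permits feedback under a condition on the observed slopes. Theorem 3 permits quantile-varying coefficients on a class of bounded Markov factors.

The second contribution measures the cost of having no panel. Under smoothness and curvature conditions, the detection boundary for small exogenous factors is $T^{-1/4}$ (Theorem 5), against the usual $T^{-1/2}$ for an observed regressor. This exponent is familiar from parametric tests for neglected heterogeneity (Chesher, 1984; Carrasco, Hu and Ploberger, 2014), and our expansion is of the kind used by Chesher (2017). What has to be shown here is that unrestricted coefficient functions cannot absorb the second-order effect, whatever the factor's dynamics.

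The main idea is that the Laplace transform of a bounded shock has complex zeros. Each zero gives a function of the data that is orthogonal to the entire factor path, in the spirit of functional differencing (Bonhomme, 2012). Zeros of Laplace transforms are also central in Gassiat et al. (2020). We use them to show that the conditional moments of the factor, which must be polynomials in the lags, all have degree zero.

Section 2 gives the framework and the global results. Section 3 treats small factors, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 The Framework

### 2.1 Test Statistic

Let $(y_t,F_t)$ be strictly stationary, with $F_t\in\mathbb R^k$. Write
$$\mathcal Y_t=\sigma(y_s:s\le t),\qquad \mathcal F_t=\sigma(y_s,F_s:s\le t),\qquad x_t=(y_t,\dots,y_{t-p+1}),\qquad Y_t=(1,x_t).$$
The data follow the factor-augmented QAR
$$y_t=\vartheta(U_t)'Y_{t-1}+\beta(U_t)'F_{t-1},\qquad \vartheta=(\vartheta_0,b).\tag{1}$$
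Here $U_t$ is uniform and independent of $\mathcal F_{t-1}$, and the right side is almost surely strictly increasing in $U_t$. When $\beta$ is constant we speak of a *location factor* and write $W_t=\beta'F_{t-1}$.

The hypothesis that involves the series alone is
$$H_{0,0}:\quad P\big(y_t\le\theta(\tau)'Y_{t-1}\mid\mathcal Y_{t-1}\big)=\tau\ \text{ a.s., for some }\theta=(\theta_0,\gamma)\text{ and all }\tau\in(0,1).$$
Thus $b$ denotes the structural slopes and $\gamma$ the observed slopes. The two models may have different lag orders, since $p$ can be enlarged and either vector padded with zeros.

Conditioning on $\mathcal F_{t-1}$ instead gives Phella's joint hypothesis $H_{0,1}$, here imposed at all levels. It implies $H_{0,0}$. A factor *hides* if $H_{0,0}$ holds and $H_{0,1}$ fails.

We observe $y_{1-p},\dots,y_T$ and set earlier values to zero. Put $\psi_t(\theta,\tau)=1\{y_t\le\theta'Y_{t-1}\}-\tau$, and for $\xi\in\mathbb R^m$ let
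$$S_T(\xi,\theta,\tau)=T^{-1/2}\sum_{t=1}^T\psi_t(\theta,\tau)\exp\Big(i\sum_{j\le m}\xi_jy_{t-j}\Big).$$
Let $\nu$ draw $m\ge1$ with probability $2^{-m}$, and then $m$ independent standard Cauchy coordinates. For an interval $\mathcal T\subseteq(0,1)$ define
$$CvM_T=\int_{\mathcal T}\ \inf_{\theta\in\mathbb R^{p+1}}\|S_T(\cdot,\theta,\tau)\|^2_{L^2(\nu)}\,d\tau .$$
This is a minimised version of the Escanciano–Velasco statistic, with the whole past as instruments as in de Jong (1996).

### 2.2 Assumptions

**Assumption A: Bounded shocks.** The functions $\vartheta$ and $\beta$ are continuous on $[0,1]$.

**Assumption B: No gaps.** Almost surely, the support of $y_t$ given $\mathcal Y_{t-1}$ is a bounded interval.

**Assumption C: Strict exogeneity.** $U_t$ is independent of $\mathcal Y_{t-1}\vee\sigma(F_s:s\in\mathbb Z)$.

**Assumption C′: No censoring.** Given $\mathcal Y_{t-1}\vee\sigma(F_s:s\in\mathbb Z)$, the support of $U_t$ contains $0$ and $1$.

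**Assumption D: Markov factors.**

1. $F_t$ has compact support $\mathcal K$. Given $\mathcal F_{t-1}$ and $y_t$, its law is $\kappa(\cdot\mid F_{t-1},\dots,F_{t-m})$, with $\kappa$ weakly continuous on $\mathcal K^m$.
2. $\beta(1)'f$ has a unique maximiser $\bar f$ on $\mathcal K$, and $\kappa(\cdot\mid\bar f,\dots,\bar f)$ is not the point mass at $\bar f$.
3. The support of $y_t$ given $\mathcal F_{t-1}$ has length at least some constant $\ell_0>0$.
4. Some combination $\lambda'b(\cdot)$ is strictly increasing, and the slope on the longest lag present in (1) is nonzero at $u=1$.

Under A, Assumption B holds for any location factor whose range is no longer than that of the shock. Assumption C′ is much weaker than C. It permits feedback and contemporaneous correlation, provided the factor path never excludes an extreme shock. D1 and D2 cover stable VARs with bounded, nondegenerate i.i.d. innovations independent of the $U_t$. The maximiser in D2 is unique for almost every $\beta(1)$, and whenever $k=1$ and $\beta(1)\ne0$.

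Under B and $H_{0,0}$, the function $\theta$ extends continuously to $[0,1]$ (see Section A.1).

### 2.3 Factors That Can Hide

For a location factor, fix $z_*=(1,x_*)$ with $x_*$ interior to the convex hull of the support of $x_t$. The *slope profile* $g$ is defined by $g(\vartheta(u)'z_*)=b(u)$, on an interval of some length $\ell>0$. It *repeats at distance* $\Delta\in(0,\ell]$ if $g(y+\Delta)=g(y)$ whenever both sides are defined. Constant profiles repeat. A profile cannot repeat if $b(u)\neq b(0)$ for all $u>0$.

Let $e_0,\dots,e_p$ be the unit vectors of the intercept and the lags.

**Theorem 1.** *Consider a location factor under Assumptions A, B and C.*

*(i) If $H_{0,0}$ holds, then the $W_t$ are i.i.d., $W_t$ is independent of $\mathcal Y_{t-1}$, and*
$$\theta(U_t)\overset{d}{=}\vartheta(U_t)+W_te_0.\tag{2}$$
*In particular, the observed and structural slope vectors have the same distribution, and the lag orders agree.*

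*(ii) If in addition $W_t$ is not constant, the slope profile repeats. Hence, whenever the profile does not repeat, and in particular when some $\lambda'b(\cdot)$ is strictly monotone,*
$$H_{0,0}\iff H_{0,1}\iff W_t\text{ is constant}.$$

*(iii) Conversely, suppose the profile repeats at distance $\Delta$. If $W_t$ is independent of $\mathcal Y_{t-1}$ and takes values in $\{0,\Delta\}$, then $H_{0,0}$ holds.*

Exogeneity can be traded for a condition on the observed slopes.

**Theorem 2.** *Consider a location factor under Assumptions A, B and C′. Suppose $H_{0,0}$ holds and some combination $\lambda'\gamma(\cdot)$ attains its maximum on $[0,1]$ only at $1$, or only at $0$. Then $W_t$ is constant, so $H_{0,1}$ holds.*

The next result lets the factor coefficients vary with the quantile level.

**Theorem 3.** *Under Assumptions A, B, C and D, $H_{0,0}$ fails for every finite lag order.*

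### 2.4 Critical Values and Consistency

Reject when $CvM_T>1/(6\alpha)$. As in Chernozhukov, Hansen and Jansson (2009), validity comes from evaluating the statistic at the true coefficients. The critical value is conservative.

**Theorem 4.** *Under $H_{0,0}$, and hence under $H_{0,1}$, the rejection probability is at most $\alpha$ for every $T$. If $\mathcal T=(0,1)$, $(y_t)$ is ergodic, Assumption B holds and $H_{0,0}$ fails, the rejection probability tends to one.*

For ergodic data, this test is therefore consistent against every factor that Theorems 1 and 3 prevent from hiding.

## 3 Performance Against Small Factors

The results above use all quantile levels. The next one uses an interval of levels and allows an unbounded intercept. A dot denotes a derivative in the level.

**Assumption E: Small factors.** Replace $\beta$ in (1) by $\sigma\beta$ and take the causal stationary solution. The monotonicity required in (1) holds for every $\sigma\in[0,\sigma_0]$, where $\sigma_0>0$.

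1. $(F_t)$ is bounded, stationary and ergodic, has mean zero, and is independent of the i.i.d. sequence $(U_t)$.
2. $\vartheta$ is continuous on $(0,1)$, $\vartheta_0$ is integrable, $\beta$ is bounded, and $\sup_u\|b(u)\|_1<1$.
3. Near a compact interval $\mathcal T_0\subset\mathcal T$, the functions $\vartheta$ and $\beta$ are $C^3$, $\dot\vartheta\ne0$, and $v(\tau)=\operatorname{Var}(\beta(\tau)'F_t)>0$.
4. The direction $\dot\vartheta/|\dot\vartheta|$ is not constant on $\mathcal T_0$.

E4 says that the model is not of location–scale form on $\mathcal T_0$. An example is $\vartheta(u)=(u,u^2/2)$.

**Theorem 5.** *Let Assumption E hold, with $\sigma=\sigma_T\to0$.*

*(i) If $T^{1/4}\sigma_T\to\infty$, the test rejects with probability tending to one.*

*(ii) Suppose also that the $F_t$ are i.i.d., that $\vartheta$ and $\beta$ are $C^3$ on $[0,1]$, and that $\beta$ vanishes near $0$ and $1$. Suppose there is a compact interval $J$ with $\vartheta(u)'(1,x)\in J$ and $\dot\vartheta(u)'(1,x)>0$ for all $u\in[0,1]$ and $x\in J^p$. If $T^{1/4}\sigma_T\to0$, the total variation distance between the laws of the sample at $\sigma_T$ and at $0$ tends to zero. No level-$\alpha$ test based on the series then has limiting power above $\alpha$.*

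## 4 Application To Spurious Persistence

Phella (2020) does not reject a QAR(1) for UK inflation, and finds a slope that rises with the quantile level. If both features held exactly at all levels, Theorem 2 would exclude every location factor satisfying its assumptions, inside or outside the panel. A non-rejection on 109 quarters does not establish those features, and we make no empirical claim. Three examples show why the restrictions are needed.

**Example 1: Unbounded shocks.** Let $y_t=(1+y_{t-1})\{(1-V_t)^{-1/3}-1\}$, with $V_t$ i.i.d. uniform. This stationary QAR(1) has a strictly increasing slope. Yet it has the same law as $W_t+E_t/20$, where the $E_t$ are i.i.d. standard exponential and $(W_t)$ is an independent stationary process. In that representation the structural slope is zero. The proof is in the Appendix.

**Example 2: Censoring feedback.** Let $y_t=(1+y_{t-1})(U_t+U_t')/4$, with independent uniforms. This is a QAR(1) with a strictly increasing slope, and $W_t=(1+y_{t-1})U_t'/4$ hides. Assumption C′ fails because a large $W_{t+1}$ excludes a small $U_t$.

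**Example 3: Trimmed levels.** Let $y_t=(1+y_{t-1}/2)U_t+W_t$, with $W_t\in[0,\varepsilon]$ i.i.d. and exogenous. For $\varepsilon\le y\le1+y_{t-1}/2$, the conditional distribution function is $(y-EW_t)/(1+y_{t-1}/2)$. So all quantiles in $[\varepsilon,1-\varepsilon]$ are exactly linear. Theorem 1 thus needs the extreme levels, and E4 cannot be dropped from Theorem 5.

## 5 Conclusion

With bounded interval supports and a slope profile that does not repeat, correct dynamic specification already implies that no strictly exogenous location factor is omitted. A panel is then unnecessary for consistency. It remains useful for local power, and for attributing a rejection to a factor, which our test does not do. We leave open the case of large, non-Markov factors with quantile-varying coefficients.

## Appendix A

### A.1 Preliminaries

We use four standard facts.

* **(F1)** The Laplace transform of a nondegenerate, compactly supported law on $\mathbb R$ has a non-real zero. This follows from Hadamard's factorisation.
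* **(F2)** A polynomial of degree $n$ bounded by $1$ on a given real cube is bounded by $\{C(1+|x|)\}^n$ on $\mathbb C^p$ (Bernstein's inequality).
* **(F3)** Let $f$ be entire, and a quotient of bounded analytic functions in each half-plane $\pm\operatorname{Re}w>0$. Then $\limsup_{s\to\infty}s^{-1}\log|f(is)|\le0$ (Krein's theorem; Levin, 1996, Lecture 16).
* **(F4)** The upper limit of a family of plurisubharmonic functions that is locally bounded above agrees with its regularisation outside a pluripolar set (Bedford and Taylor, 1982). Pluripolar sets meet $\mathbb R^n$ and $i\mathbb R^n$ in Lebesgue null sets.

By (1), the law of $y_t$ given $\mathcal Y_{t-1}$ has no atoms. Vectors of consecutive observations therefore give probability zero to every hyperplane.

Under B, the conditional quantile function is continuous and strictly increasing on $[0,1]$. Suppose it equals $\theta(\tau)'Y_{t-1}$ on a countable dense set of levels. Choose $p+1$ histories with linearly independent $Y_{t-1}$ and solve for $\theta(\tau)$. This gives a continuous $\theta$ on $[0,1]$ for which $H_{0,0}$ holds.

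When A, B and $H_{0,0}$ hold we use the following notation. For a state $x$, let
$$z=(1,x),\qquad x_-=(x_1,\dots,x_{p-1}),\qquad x^u=(\theta(u)'z,\ x_-).$$
For any real $x$, let $q_x$ be the law of $\theta(U)'z$. Its support is an interval, which is nondegenerate unless $x$ lies in a proper affine subspace.

Let $\mathcal S$ be the support of $x_t$. If $x\in\mathcal S$, then $x^u\in\mathcal S$. Almost surely $y_1,\dots,y_p$ lie strictly inside their conditional ranges, which is an open condition. So the set reachable in $p$ steps from a typical state has interior points, and so does $\mathcal S$.

**Lemma 1.** *Let $\mu$ have support $[A,B]$ with $A<B$, and let $s_0$ be non-real. Then $\int e^{s_0y}r_n(y)\,\mu(dy)\ne0$ for all large $n$ in either of two cases:*

*(a) $r_n>0$ and $n^{-1}\log r_n\to H$ uniformly, where $H$ is continuous, convex and not constant;*

*(b) $r_n(y)=y^n$.*

*Proof.* Let $\xi=\operatorname{Im}s_0$. We can choose $\omega$ and $\delta>0$ so that $\sin(\xi y+\omega)$ has any prescribed strict signs on $(A,A+\delta)$ and $(B-\delta,B)$. This is clear if $\xi(B-A)\notin\pi\mathbb Z$. Otherwise, a phase giving nonzero values at the ends yields one relative sign, and a phase giving zeros at both ends yields the other.

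Match these signs to those of $r_n$, treating even and odd $n$ separately in (b). Take the imaginary part of $e^{i\omega}$ times the integral. Its integrand is nonnegative on both end intervals.

The function $H$, or $|y|$ in case (b), has a strictly smaller maximum on $[A+\delta,B-\delta]$ than on $[A,B]$. Some closed subinterval of an open end interval therefore contributes exponentially more than the whole middle interval. ∎

The next lemma is a form of the Titchmarsh–Lions theorem of supports (compare Hörmander, 1983, Chapter 16). We prove it because the quotient need not be the transform of a measure.

**Lemma 2.** *Let $L_1,L_2$ be Laplace transforms of compactly supported laws on $\mathbb R^n$, with support functions $h_1,h_2$. If $L_1=L_2L$ with $L$ entire of exponential type, then $h=h_1-h_2$ is convex.*

*Proof.* Let $\phi_0(\zeta)=\limsup_{s\to\infty}s^{-1}\log|L(s\zeta)|$, and let $\phi\ge\phi_0$ be its upper semicontinuous regularisation. Then $\phi$ is plurisubharmonic, positively homogeneous and at most $C|\zeta|$.

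We have $\phi_0=h$ on $\mathbb R^n$. By (F3), applied to $w\mapsto L(w\xi)$, we have $\phi_0\le0$ on $i\mathbb R^n$. By (F4), both statements hold almost everywhere for $\phi$.

Fix a real $\xi\neq0$. For almost every real $\eta$, the subharmonic function $w\mapsto\phi(i\eta+w\xi)$ is nonpositive almost everywhere on the imaginary axis. It grows at most linearly, and
$$\limsup_{s\to\infty}s^{-1}\phi(i\eta+s\xi)=\limsup_{s\to\infty}\phi(\xi+i\eta/s)\le\phi(\xi).$$
The Phragmén–Lindelöf principle gives $\phi(\xi+i\eta)\le\phi(\xi)$.

Thus $\phi(\xi+i\eta)\le h(\xi)$ almost everywhere. By the sub-mean inequality and continuity of $h$, this holds everywhere. Since $\phi(\xi)\geq h(\xi)$, we get $h(\xi)=\sup_\eta\phi(\xi+i\eta)$. So $h(\operatorname{Re}\zeta)$ is continuous and plurisubharmonic, which means that $h$ is convex. ∎

Define
$$M(s,x)=\int_0^1e^{s\vartheta(u)'z}du,\qquad h(\xi)=\max_u\theta(u)'\xi-\max_u\vartheta(u)'\xi .$$
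Define the operator $K_s$ by
$$M(s,x)\,K_sr(x)=\int_0^1e^{s\theta(u)'z}\,r(x^u)\,du.\tag{3}$$

**Lemma 3.** *Consider a location factor under A, B and $H_{0,0}$. Then $h$ is convex.*

*If C also holds, then for every monomial $G$ there is a polynomial $r_G$ with*
$$E[G(W_1,\dots,W_n)\mid\mathcal Y_0]=r_G(x_0).$$
*Let $\mathcal R$ be the span of these polynomials. For $r\in\mathcal R$, the function $K_sr(x)$ is entire in $(s,x)$, and its Taylor coefficients in $s$ belong to $\mathcal R$. Consequently, for real $x$,*
$$M(s_0,x)=0\ \Longrightarrow\ \int e^{s_0y}\,r(y,x_-)\,q_x(dy)=0.\tag{4}$$

*Proof.* Both coefficient functions are bounded, so $|W_i|\le C^i(1+|x_0|)$. All the conditional moments therefore exist.

Start from $G=1$, and suppose $r_G$ has been found. Compute $E[e^{sy_1}G(W_2,\dots,W_{n+1})\mid\mathcal Y_0]$ in two ways, by conditioning on $\mathcal Y_1$ and by integrating out $U_1$. This gives
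$$E[e^{sW_1}G(W_2,\dots,W_{n+1})\mid\mathcal Y_0]=K_sr_G(x_0)\tag{5}$$
for real $s$. For $G=1$, Assumption C is not needed.

Expanding (3) gives $K_sr_G=\sum_ms^mr_m/m!$, where $r_m$ is a polynomial of degree at most $m+\deg r_G$. By (5), $r_m$ is the polynomial belonging to the monomial $w_1^mG(w_2,\dots,w_{n+1})$. This completes the induction.

Moreover $|r_m|\le C^{m+1}$ on a cube in $\mathcal S$. By (F2) the series converges locally uniformly on $\mathbb C^{1+p}$. So (3) holds everywhere, and (4) follows.

For $G=1$, the term $s^mr_m(x)$ is a homogeneous polynomial of degree $m$ in $\zeta=(s,sx)$, bounded by $(C|\zeta|)^m$. Thus the Laplace transform of $\theta(U)$ is that of $\vartheta(U)$ times an entire function of exponential type. Lemma 2 applies. ∎

**Lemma 4.** *Let A, B, C′ and $H_{0,0}$ hold. Suppose the factor is a location factor or D3 holds. Then $b(1)=\gamma(1)$ and $b(0)=\gamma(0)$.*

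*Proof.* Let $\underline y_s$ and $\bar y_s$ be the right side of (1) at date $s$, evaluated at $u=0$ and $u=1$. In both cases $\bar y_s-\underline y_s\ge\ell_s$ for a positive $\mathcal Y_{s-1}$-measurable $\ell_s$.

The variable $R_t=(\theta(1)-\vartheta(1))'Y_{t-1}$ is the essential supremum of $\beta(1)'F_{t-1}$ given $\mathcal Y_{t-1}$. If $b(1)\ne\gamma(1)$, write $R_t=cy_s+R'$ with $s<t$, $c\ne0$ and $R'$ measurable for $\mathcal Y_{s-1}$. By C′, the inequality $\beta(1)'F_{t-1}\le cy_s+R'$ remains true when $y_s$ is replaced by $\underline y_s$ or $\bar y_s$.

Suppose $c>0$. Since $\underline y_s\le\theta(1)'Y_{s-1}-\ell_s$,
$$\beta(1)'F_{t-1}\le c\{\theta(1)'Y_{s-1}-\ell_s\}+R'.$$
This bound is $\mathcal Y_{t-1}$-measurable, so it also bounds $R_t$. Then $y_s\le\theta(1)'Y_{s-1}-\ell_s$ almost surely, which is false.

If $c<0$, use $\bar y_s\ge\theta(0)'Y_{s-1}+\ell_s$ instead. The argument at level $0$ is symmetric. ∎

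### A.2 Theorems & Proofs

**Proof of Theorem 1.** Discard trailing lags on which both $b$ and $\gamma$ vanish. Steps 1 to 4 show that $\mathcal R$ contains only constants, which is trivial if no lag remains. Write $\deg_j$ for the degree in argument $j$.

*Step 1: $\gamma_p\not\equiv0$, and $b_j$ and $\gamma_j$ have the same range for each $j$.*

Put $H_0(x)=h(1,x)$ and $H_{n+1}(x)=\max_uH_n(x^u)$. These functions are convex.

For real $s$, the function $K_0^nK_s1$ is positive on $\mathbb R^p$. It is a locally uniform limit of elements of $\mathcal R$, so it satisfies (4). By Laplace's principle, $s^{-1}\log K_0^nK_s1\to H_n$ locally uniformly as $s\to\infty$.

By (F1), $M(\cdot,x)$ has a non-real zero for a dense open set of real $x$. Lemma 1(a) then shows that $H_n(\cdot,x_-)$ is constant on the support of $q_x$. By continuity,
$$H_n(x^u)=H_{n+1}(x)\quad\text{for all }x\in\mathbb R^p,\ u\in[0,1],\ n\geq0.\tag{6}$$
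In particular, $H_0$ is constant on each set reachable in $p$ steps, and hence on some open set.

Suppose $\gamma_p\equiv0$. Convexity gives $h(e_p)+h(-e_p)\ge0$, so $b_p$ is a constant, necessarily nonzero. Then $H_0(x+\epsilon e_p)=H_0(x)-b_p\epsilon$, and $H_0$ is constant on no open set. Hence $\gamma_p\not\equiv0$.

Fix a generic $x_-$. As $x_p$ varies, the supports of $q_x$ cover $\mathbb R$, and at most one is degenerate. A convex function that is constant on a nondegenerate interval is minimal there. So every $H_n$ is free of its first argument.

By (6), if every $H_n$ is free of its first $j$ arguments, then every $H_n$ is free of argument $j+1$. Thus $H_0$ is constant. Homogeneity gives $h(\pm e_j)=0$ for $j\geq1$, which is the claim about ranges.

*Step 2: $\deg_1$ is bounded on $\mathcal R$.*

First let $\gamma_p$ be nonconstant. Then so is $b_p$, and $\int e^{tb_p(u)}du$ has a non-real zero $t_0$. Take $r\in\mathcal R$ with $\deg_1r=d$, and fix $x_-$ at which its leading coefficient is nonzero.

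As $x_p\to\infty$, we have $M(t/x_p,x)\to\int e^{tb_p}du$ locally uniformly in $t$. Hurwitz's theorem gives zeros $t(x_p)\to t_0$. Apply (4) at these zeros, divide by $x_p^d$ and pass to the limit:
$$\int_0^1e^{t_0\gamma_p(u)}\gamma_p(u)^d\,du=0.$$
Lemma 1(b) bounds $d$.

Now let $\gamma_p=b_p=c\ne0$. Fix $x_-$ so that $\vartheta(\cdot)'z$ is nonconstant and none of the countably many nonzero $r_G$ has a vanishing leading coefficient in its first argument. Let $s_0$ be a zero of $M(\cdot,(x_-,0))$. It is then a zero for every $x_p$.

Let $N$ be the Laplace transform of $q_{(x_-,0)}$. By (4) and Taylor's formula,
$$\sum_j\frac{N^{(j)}(s_0)}{j!}\,\partial_1^jr_G(cx_p,x_-)=0\quad\text{for all }x_p.$$
Let $j_0$ be the order of the zero of $N$ at $s_0$. If $\deg_1r_G\ge j_0$, this sum is a nonzero polynomial. Hence $\deg_1r_G<j_0$.

*Step 3: total degrees are bounded on $\mathcal R$.*

Suppose $\deg_1\le d$ and $\deg_j\le d$ on $\mathcal R$, where $j<p$. We show that $\deg_{j+1}\le2d$. Fix $r\in\mathcal R$ and a generic real $x$, and put
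$$\rho(y,\epsilon)=r\big(y,(x+\epsilon e_j)_-\big).$$
By Lemma 3, $K_sr(x+\epsilon e_j)$ has degree at most $d$ in $\epsilon$, with coefficients entire in $s$.

Let $\gamma_j$ be nonconstant, and suppose $\rho$ has total degree $n>d$, with top homogeneous part $\bar\rho$. Evaluate (3) at $(t/\epsilon,\,x+\epsilon e_j)$, divide by $\epsilon^n$ and let $\epsilon\to\infty$. This gives $\int e^{t\gamma_j}\bar\rho(\gamma_j,1)\,du=0$ for all $t$. So $\bar\rho(\cdot,1)$ vanishes on an interval, a contradiction.

If instead $\gamma_j=b_j=c$, then (3) becomes
$$\int e^{sy}\rho(y+c\epsilon,\epsilon)\,q_x(dy)=M(s,x)\,K_sr(x+\epsilon e_j).$$
By uniqueness of Laplace transforms, $\rho(y+c\epsilon,\epsilon)$ has degree at most $d$ in $\epsilon$. It also has degree at most $d$ in $y$. So $\rho$ has total degree at most $2d$. Induction on $j$ finishes the step.

*Step 4: the maximal total degree $d$ is zero.*

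If all slopes are constant, then $b=\gamma$ and $K_s1$ is free of $x$. By (5), $\mathcal R$ consists of constants. So let some slope be nonconstant, and suppose $d\ge1$.

For $r\in\mathcal R$, let $\bar r$ and $\bar r_0$ be the degree-$d$ parts of $r$ and $K_0r$. Evaluate (3) at $(t/R,Rx)$, divide by $R^d$ and let $R\to\infty$:
$$\int_0^1e^{t\gamma(u)'x}\,\bar r(\gamma(u)'x,x_-)\,du=\bar r_0(x)\int_0^1e^{tb(u)'x}du.\tag{7}$$
We claim that $\bar r$ is free of its first argument. Assume $\bar r\ne0$ and fix a generic $x_-$.

Suppose $\gamma_p=b_p=c$. Cancel $e^{tcx_p}$ in (7). By uniqueness of Laplace transforms, the polynomials $y\mapsto\bar r(y+cx_p,x_-)$, for $x_p\in\mathbb R$, are all proportional. A polynomial whose translates are proportional is constant.

Suppose $\gamma_p$ is nonconstant, and let $n=\deg_1\bar r$. Replace $t$ by $t/x_p$ in (7), divide by $x_p^n$ and let $x_p\to\infty$. Take the same limit in (3) with $r=1$ and $s=t/x_p$. This gives
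$$\int e^{t\gamma_p}\gamma_p^n\,du=c'\int e^{tb_p}du,\qquad \int e^{t\gamma_p}du=P(t)\int e^{tb_p}du.$$
Here $c'$ is a constant. The function $P$ is a polynomial, because the $m$th Taylor coefficient of $K_s1$ has degree at most $\min(m,d)$.

The mean of $\gamma_p^n$ under the weight $e^{t\gamma_p}$ is therefore $c'/P(t)$. It has a nonzero limit as $t\to+\infty$ or as $t\to-\infty$, since one end of the range of $\gamma_p$ is nonzero. So $P$ is constant. Then $\gamma_p^n$ is constant, which forces $n=0$. The claim follows.

Setting $t=0$ in (7) now gives $\bar r_0(x)=\bar r(0,x_-)$, and $\bar r_0$ is again the degree-$d$ part of an element of $\mathcal R$. As in Step 1, induction shows that every $\bar r$ is free of all its arguments. This contradicts $d\ge1$.

*Step 5: conclusions.*

All conditional moments of $(W_1,\dots,W_n)$ are constants, and its conditional laws have compact support. So it is independent of $\mathcal Y_0$. By (5),
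$$E[e^{sW_1}G(W_2,\dots)]=E[e^{sW_1}]\,E[G(W_2,\dots)],$$
so the $W_t$ are i.i.d. Equation (3) with $r=1$ gives (2). This proves (i).

Now take supports in (2). The arc $\theta([0,1])$ is the union of the arcs $\vartheta([0,1])+we_0$ over $w$ in the support of $W_t$. The projection $\xi\mapsto\xi'z_*$ is injective on this union and maps it onto an interval. Each translate projects onto an interval of length $\ell$.

If $W_t$ is not constant, its support must therefore contain two points at a distance $\Delta\in(0,\ell]$. Where the two projections overlap, the two translates coincide. This says that $g(y+\Delta)=g(y)$, which proves (ii). This use of the law of the coefficient vector follows Beran and Millar (1994) and Hausman et al. (2021).

For (iii), repetition makes $\vartheta([0,1])\cup(\vartheta([0,1])+\Delta e_0)$ a single arc. Along it $\xi'Y_{t-1}$ increases, because it does so on both pieces. The vector $\vartheta(U_t)+W_te_0$ has an atomless law on this arc and is independent of $\mathcal Y_{t-1}$. Take $\theta(\tau)$ to be its $\tau$-quantile along the arc. ∎

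**Proof of Theorem 2.** By Lemma 4, the endpoints of the support of $W_t$ given $\mathcal Y_{t-1}$ are the constants
$$\underline w=\theta_0(0)-\vartheta_0(0),\qquad \bar w=\theta_0(1)-\vartheta_0(1).$$
So $h(\xi)=\underline w\,\xi_0$ on the open cone generated by the vectors $-(1,x)$ with $x$ interior to $\mathcal S$. By Lemma 3, $h$ is convex, so $h(\xi)\ge\underline w\,\xi_0$ everywhere. Thus
$$\max_u\theta(u)'\xi\ge(\vartheta(1)+\underline we_0)'\xi\quad\text{for all }\xi .$$
Hence $\vartheta(1)+\underline we_0$ lies in the convex hull of $\theta([0,1])$. Its slope part is $\gamma(1)$.

If $\lambda'\gamma$ is maximal only at $1$, the only point of the hull with this slope part is $\theta(1)=\vartheta(1)+\bar we_0$. So $\underline w=\bar w$. The other case is symmetric. ∎

**Proof of Theorem 3.** Suppose $H_{0,0}$ holds. By Lemma 4 and the description of $R_t$ in its proof, $\theta(1)=\vartheta(1)+(\beta(1)'\bar f)e_0$. Consequently
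$$\theta(1)'Y_{t-1}-y_t\ge\beta(1)'(\bar f-F_{t-1})\ge0.$$
An observation near the top of its range thus forces $F_{t-1}$ near $\bar f$. After $m$ such observations, the law of $F_t$ given $\mathcal Y_t$ is weakly close to $\bar\kappa=\kappa(\cdot\mid\bar f,\dots,\bar f)$. Such runs have positive probability from every neighbourhood of every $x\in\mathcal S$.

Let $z\mapsto Az$ describe $m$ applications of $x\mapsto x^1$. Passing to the limit gives
$$\theta(U)'Az\overset d=\vartheta(U)'Az+\beta(U)'F\qquad(x\in\mathcal S),$$
where $F\sim\bar\kappa$ is independent of $U$. Both sides are nondecreasing in $U$, since monotonicity survives the limit. The Laplace transforms of the coefficient vectors agree on an open cone, so
$$A'\theta(U)\overset d=A'\vartheta(U)+(\beta(U)'F)e_0.$$

Fix $x_*$ interior to $\mathcal S$. An affine function that is nonnegative on $\mathcal S$ and zero at $x_*$ vanishes identically. So $\xi\mapsto\xi'z_*$ is injective on the arc $A'\theta([0,1])$ and maps it onto an interval $I$.

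By D4 and $\gamma(1)=b(1)$, the companion matrix is invertible on the lags present in (1). Hence some vector $a$ with zero intercept coordinate satisfies $\vartheta(u)'Aa=\lambda'b(u)$. Regard $\xi'a$, along the arc, as a continuous function $\tilde g$ on $I$.

Each $f$ in the support of $\bar\kappa$ gives a closed interval $I_f$ on which $\tilde g$ increases strictly from $\lambda'b(0)$ to $\lambda'b(1)$. These intervals cover $I$, and any two are equal or disjoint. By uniform continuity their lengths are bounded below. Since $I$ is connected, every $I_f$ equals $I$.

Comparing upper endpoints gives $\beta(1)'f=\beta(1)'\bar f$. So $\bar\kappa$ is the point mass at $\bar f$, contrary to D2. ∎

**Proof of Theorem 4.** At the true $\theta(\tau)$, the $\psi_t$ are martingale differences with conditional variance $\tau(1-\tau)$. So $E\,CvM_T\le\int_0^1\tau(1-\tau)d\tau=1/6$, and Markov's inequality gives the level.

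For consistency, enlarge the class of indicators to $1\{cy_t\le\theta'Y_{t-1}\}$, with $(c,\theta)$ on the unit sphere and $c\ge0$. This parameter set is compact. The indicator is almost surely continuous at each parameter, because hyperplanes have probability zero. The ergodic theorem therefore holds uniformly over the parameters for each $\xi$.

By dominated convergence, $CvM_T/T\to\int_0^1d(\tau)\,d\tau$ in probability, where $d(\tau)$ is the attained minimum of the squared population norm.

If $d(\tau)=0$, uniqueness of Fourier transforms and martingale convergence show that the minimising indicator has conditional mean $\tau$ given $\mathcal Y_{t-1}$. This excludes $c=0$, so the null holds at level $\tau$. If $d=0$ almost everywhere, Section A.1 gives $H_{0,0}$. Otherwise $CvM_T\to\infty$ in probability. ∎

**Proof of Theorem 5(i).** Let $x_t^0$ be the state at $\sigma=0$, driven by the same $U_t$. By E2, $|x_t-x_t^0|\le C\sigma$. The process $(x^0_t,F_t)$ is ergodic, and its two components are independent.

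As in Section A.1, the support of $x^0_t$ has interior points. Take a closed ball $B$ in its interior. The function $D(\tau,x)=\dot\vartheta(\tau)'z$ is nonnegative on the support and not identically zero in $x$. So it is bounded away from zero on $\mathcal T_0\times B$.

Write $\mathbb E_T$ for the average over $t$, with $x$, $z$ and $F$ dated $t-1$. For $w\in C_c^\infty(B)$, Fourier inversion and the Cauchy–Schwarz inequality give
$$|\mathbb E_T[\psi w]|\le C_w\,T^{-1/2}\|S_T\|_{L^2(\nu)}.\tag{8}$$

*Step 1: an instrument.* By E4 there are arbitrarily many levels $\tau_i$ with pairwise non-proportional $\dot\vartheta(\tau_i)$. The reciprocals $1/D(\tau_i,\cdot)$ are linearly independent on $B$. So the functions $\tau\mapsto E[\chi(x^0)/D(\tau,x^0)]$, for $\chi\in C_c^\infty(B)$, span an infinite-dimensional space.

This remains true after imposing finitely many linear constraints on $\chi$, multiplying by $v$ and differentiating. We can therefore choose $\chi$ with $E[\chi(x^0)(1,x^0)]=0$ such that
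$$\Gamma(\tau)=\tfrac12\frac{d}{d\tau}\Big\{v(\tau)\,E\big[\chi(x^0)/D(\tau,x^0)\big]\Big\}$$
has a positive distance $d_0$ in $L^2(\mathcal T_0)$ from the span of $\beta_1,\dots,\beta_k$.

*Step 2: expansion.* Fix $\epsilon\in(0,1)$ and write $\theta=\vartheta(\tau)+\delta$, with $|\delta|\le\epsilon\sigma$. For $x_{t-1}\in B$, the event $\{y_t\le\theta'Y_{t-1}\}$ equals $\{U_t\le u_t\}$, where
$$\vartheta(u_t)'z+\sigma\beta(u_t)'F=\theta'z.$$
Taylor expansion gives, with constants free of $\epsilon$,
$$D\,(u_t-\tau)=\delta'z-\sigma\beta(\tau)'F+\frac{\sigma^2}2\,\partial_\tau\frac{(\beta(\tau)'F)^2}{D}+O(\epsilon\sigma^2+\sigma^3).\tag{9}$$

The martingale differences $1\{U_t\le u_t\}-1\{U_t\le\tau\}-(u_t-\tau)$ have conditional variance $O(\sigma)$. The predictable $u_t$ is Lipschitz in $(\tau,\delta)$. Apply Bernstein's inequality for martingales (Freedman, 1975) on a grid of mesh $1/T$, and bracket the indicators between grid points. Uniformly in $(\tau,\delta)$,
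$$\mathbb E_T[\psi w]=\mathbb E_T[(u_t-\tau)w]+\eta_T(\tau)+O_P\Big(\sqrt{\tfrac{\sigma\log T}T}+\tfrac{\log T}T\Big),\tag{10}$$
where $\eta_T(\tau)=\mathbb E_T[(1\{U_t\le\tau\}-\tau)w]$.

Since $T\sigma^4\to\infty$, the remainder in (10) is $o_P(\sigma^2)$. Also
$$\|\eta_T\|_{L^2(\mathcal T_0)}=O_P(T^{-1/2})=o_P(\sigma^2),\qquad \sup_\tau|\eta_T|=O_P\big(\sqrt{\log T/T}\big)=o_P(\sigma).$$

*Step 3: distant coefficients.* Fix a nonzero $\omega\ge0$ in $C_c^\infty(B)$. Uniformly in $\tau$, the average $\mathbb E_T[zz'\omega/D]$ has a positive definite limit, and $\mathbb E_T[zF'\omega/D]\to0$. By (9) and (10), with probability tending to one,
$$|\delta|^{-1}\delta'\,\mathbb E_T[\psi z\omega]\ge c\epsilon\sigma\quad\text{for all }\tau\in\mathcal T_0\text{ and }|\delta|=\epsilon\sigma.$$
The left side is nondecreasing along rays. By (8), $T^{-1/2}\|S_T\|\ge c\epsilon\sigma$ whenever $|\delta|\ge\epsilon\sigma$.

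*Step 4: nearby coefficients.* Put $\chi_T=\chi-\omega z'a_T$, where $a_T=o_P(1)$ solves $\mathbb E_T[\chi_Tz]=0$. Then $D\chi_T$ is a combination of finitely many fixed smooth functions, with coefficients bounded with probability tending to one.

Let $m_T=\mathbb E_T[F\chi_T]=o_P(1)$. By (9) and (10),
$$\sup_{|\delta|\le\epsilon\sigma}\Big|\mathbb E_T[\psi D\chi_T]-\{\sigma^2\Gamma(\tau)-\sigma\beta(\tau)'m_T\}\Big|\le C\epsilon\sigma^2+\rho_T(\tau),$$
where $\|\rho_T\|_{L^2(\mathcal T_0)}=o_P(\sigma^2)$.

The term in braces is uniformly $o_P(\sigma)$, so it is smaller than the bound of Step 3. Its $L^2$ norm is at least $d_0\sigma^2$, whatever $m_T$ is. Combining the two regions through (8) gives
$$\sqrt{CvM_T}\ge c\sqrt T\sigma^2\{d_0-C\epsilon-o_P(1)\}.$$
Choose $\epsilon<d_0/(2C)$. ∎

**Proof of Theorem 5(ii).** For small $\sigma$ the process stays in $J$, and $x_t$ is a Markov chain. The density of $y_t$ given $x_{t-1}=x$ and $F_{t-1}=f$ has support free of $\sigma f$. It is bounded away from zero there, and it is uniformly $C^2$ in $\sigma f$.

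Average over the mean-zero $F_{t-1}$, which is independent of $\mathcal Y_{t-1}$. The transition density is then $1+O(\sigma^2)$ times that at $\sigma=0$. From a common initial state, the Kullback–Leibler divergence of the two samples is $O(T\sigma^4)\to0$.

It remains to compare the stationary laws $\mu_\sigma$ and $\mu_0$. Let $Q$ be the $p$-step kernel at $\sigma=0$. By Scheffé's lemma, $Q(x,\cdot)$ is continuous in total variation. Since $|x_t-x^0_t|\le C\sigma$, we get $\|\mu_\sigma Q-\mu_0\|\to0$. Finally, $\|\mu_\sigma-\mu_\sigma Q\|=O(\sigma^2)$. ∎

**Proof for Example 1.** On $[0,\infty)$, the transition density is $q(y\mid x)=3(1+x)^3(1+x+y)^{-4}$ and the stationary density is $\pi(x)=2(1+x)^{-3}$. The derivatives $\partial_x\log q$, $\partial_y\log q$ and $\partial_x\partial_y\log q$ are at most $4$ in absolute value.

Let $\delta=1/20$. Apply $\prod_{t\le n}(1+\delta\partial_t)$, in the sense of distributions, to the density of $(y_1,\dots,y_n)$. We show that the result is nonnegative, one coordinate at a time.

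Suppose $R>0$ and $|R'|\le5R$, as holds for $\pi$. Applying $1+\delta\partial_x$ to $R(x)q(y\mid x)1\{x\ge0\}$ gives an atom $\delta R(0)q(y\mid0)$ at $x=0$, and the density
$$R(x)\,q(y\mid x)\,\{1+\delta(R'/R+\partial_x\log q)\}.$$
The term in braces exceeds $1/2$. As functions of $y$, both parts are positive, with logarithmic derivative at most $4+8\delta\le5$ in absolute value. So the induction continues, and the last coordinate is immediate.

The resulting measures have Laplace transforms $\prod_t(1+\delta s_t)\,E\exp(-\sum_ts_ty_t)$. They are therefore consistent, shift-invariant probability laws, and they define $(W_t)$. Adding independent $\delta E_t$ restores the law of $(y_t)$. ∎

## References

Bedford, E. and Taylor, B. A. (1982). A new capacity for plurisubharmonic functions. *Acta Mathematica* 149.

Beran, R. and Millar, P. W. (1994). Minimum distance estimation in random coefficient regression models. *Annals of Statistics* 22.

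Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Carrasco, M., Hu, L. and Ploberger, W. (2014). Optimal test for Markov switching parameters. *Econometrica* 82.

Chernozhukov, V., Hansen, C. and Jansson, M. (2009). Finite sample inference for quantile regression models. *Journal of Econometrics* 152.

Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica* 52.

Chesher, A. (2017). Understanding the effect of measurement error on quantile regressions. *Journal of Econometrics* 200.

de Jong, R. M. (1996). The Bierens test under data dependence. *Journal of Econometrics* 72.

Escanciano, J. C. and Velasco, C. (2010). Specification tests of parametric dynamic conditional quantiles. *Journal of Econometrics* 159.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3.

Gassiat, E., Le Corff, S. and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *Journal of Machine Learning Research* 21.

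Griliches, Z. (1967). Distributed lags: a survey. *Econometrica* 35.

Hausman, J., Liu, H., Luo, Y. and Palmer, C. (2021). Errors in the dependent variable of quantile regression models. *Econometrica* 89.

Heckman, J. J. (1981). Heterogeneity and state dependence. In *Studies in Labor Markets*. University of Chicago Press.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators II*. Springer.

Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics* 171.

Jin, W. (2023). Quantile autoregression-based non-causality testing. arXiv:2301.02937.

Khan, S. and Tamer, E. (2026). Identification in linear quantile panel models. arXiv:2609.10925.

Koenker, R. and Xiao, Z. (2006). Quantile autoregression. *Journal of the American Statistical Association* 101.

Levin, B. Ya. (1996). *Lectures on Entire Functions*. American Mathematical Society.

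Phella, A. (2020). Consistent specification test of the quantile autoregression. arXiv:2010.03898.

Su, X. (2026). Endogenous quantile regression with measurement error in dependent variable. arXiv:2605.20601.
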